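\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,mathtools,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\PPT}{\operatorname{PPT}}
\newcommand{\CZ}{\mathrm{CZ}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

\allowdisplaybreaks

\begin{document}

\title{Auditing Quantum Pufferfish Privacy of Circuits under PPT Measurements is EXP-Complete}
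\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Privacy against an adversary limited to positive-partial-transpose (PPT) measurements is quantified by the PPT measured hockey-stick divergence. Nuradha, Singh, and Wilde expressed this divergence as a semi-definite program of size exponential in the number of qubits, and they asked for faster ways to estimate it. We show that, for states or channels specified by quantum circuits, it is EXP-complete to decide whether the divergence equals one or is at most $2^{-n}$, with $n$ given in unary. Thus no deterministic classical algorithm can audit this notion of privacy in worst-case polynomial time. Unless PSPACE equals EXP, neither can a polynomial-time quantum algorithm or a polynomial-space algorithm. For unrestricted measurements, the same problems are known to lie in PSPACE. The proof has two main ingredients. The first is an explicit encoding of classical strings that hides a prescribed family of Fourier coefficients from PPT measurements, up to exponentially small error, and leaves all others perfectly accessible. The second is a probabilistically checkable proof for EXP that is sound against no-signaling strategies with negative probabilities, provided that they are bounded on formulas of a fixed polynomial size.
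\end{abstract}

\section{Introduction}

A statistical privacy guarantee bounds how well an adversary can tell two secrets apart. For quantum data, the best guarantee that a mechanism satisfies is given by a hockey-stick divergence between its outputs~\cite{HRF23}. Quantum pufferfish privacy allows the designer to specify which measurements the adversary can perform~\cite{NGW24}, and the relevant quantity is then the measured hockey-stick divergence of Nuradha, Singh, and Wilde~\cite{NSW25}. To audit a mechanism is to estimate this quantity.

Among the locality constraints studied in Ref.~\cite{NSW25}, that of positive partial transpose (PPT) is the one for which an audit is provided: the divergence is the value of a semi-definite program (SDP), both for states and for channels. However, the SDP is exponentially large in the number of qubits. The authors therefore asked for more efficient estimation algorithms~\cite[Remark~5]{NSW25}, and in their conclusion they asked for quantum algorithms in particular.

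For unrestricted measurements, one can do better than solving a general SDP. Distinguishing two states given by circuits is a problem in $\mathsf{QSZK}$~\cite{Wat02}, and distinguishing two channels is complete for $\mathsf{QIP}$~\cite{RW05}. Both classes are contained in $\PSPACE$~\cite{JJUW11}. Recent work also considers estimating the unrestricted hockey-stick divergence on quantum hardware~\cite{LS26}. The complexity of verifying classical differential privacy was studied in~\cite{GNP20}, and Refs.~\cite{BHP08,GHMW15} studied complexity questions involving local operations and classical communication (LOCC). For the PPT measured divergence, we know of no earlier hardness result beyond those inherited from the unrestricted case.

In this paper, we determine the complexity of PPT auditing. Our main result, Proposition~\ref{prop:main}, is that it is $\EXP$-complete for states and for channels given by circuits. This holds for the coarsest audit, which only has to separate a pair that is $(0,2^{-n})$-private from a pair that is not $(\varepsilon,\delta)$-private for any $\varepsilon$ and any $\delta<1$. Hence the worst-case running time of the SDP audit is optimal among deterministic classical algorithms, up to a polynomial in the exponent. Unless $\PSPACE=\EXP$, restricting the adversary to PPT measurements makes the audit strictly harder.

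We first construct a family of channels $\cT_x$, indexed by bit strings, and determine up to exponentially small error which functions of $x$ a PPT adversary can evaluate. They are the functions whose Fourier coefficients vanish on a prescribed set. The construction uses a two-qubit gadget and the parity amplification familiar from data hiding~\cite{DLT02}. One special case resembles a one-time memory, a primitive that Liu studied against LOCC adversaries in a different model~\cite{Liu14}. Another is a form of private information retrieval.

Next, we construct a probabilistically checkable proof (PCP) suited to such an adversary. The closest earlier work is that of Kalai, Raz, and Rothblum~\cite{KRR14}, who gave proofs for $\EXP$ that are sound against no-signaling strategies, and who enforced the no-signaling condition by private information retrieval; see also~\cite{HR18}. Their result was applied to the hardness of linear programming in~\cite{KRRe16}. We follow this plan, but a PPT measurement only gives us a \emph{signed} strategy, to which their soundness theorem does not apply. We therefore give a new and self-contained soundness analysis. The algebraic components are standard~\cite{BFLS91,RS96,BS08}, and the binary search in the analysis is in the spirit of refereed games~\cite{FK97}.

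Lastly, we place the PCP verifier inside the encoded string, following the idea of one-time programs~\cite{GKR08} and using the randomized branching programs of~\cite{Bar89,Kil88}. This turns the PCP into a pair of channels and completes the reduction.

\section{Notations and Definitions}

\subsubsection{Notations}
All systems consist of finitely many qubits. Measurements act on a bipartite system $RB$, and $T_B$ is the partial transpose on $B$. We write $X,Y,Z$ for the Pauli operators, $H\coloneqq (X+Z)/\sqrt2$, and $\CZ$ for the controlled-$Z$ gate. For a channel $\cP_{A\to B}$ and $R\simeq A$, the Choi operator is $\cP(|\Gamma\rangle\!\langle\Gamma|_{RA})$, where $|\Gamma\rangle\coloneqq\sum_i|i\rangle|i\rangle$. Its normalization is the Choi state. A real function on $\F_2^N$ has the Fourier expansion $h=\sum_s\widehat h(s)\chi_s$, where $\chi_s(x)\coloneqq(-1)^{s\cdot x}$.

A circuit consists of Clifford and $T$ gates, and it may add qubits in the state $|0\rangle$ and discard qubits. The class $\EXP$ contains the languages decidable in deterministic time $2^{\operatorname{poly}}$. Reductions are deterministic, polynomial-time, and many-one. Our randomized classical procedures may sample exactly uniformly from sets of polynomial size. We replace such samples by fair coins in the proof of Proposition~\ref{prop:main}.

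\subsubsection{Measured Hockey-Stick Divergences}
Let $\cM_{\PPT}$ be the set of operators $M_{RB}$ with $0\le M\le I$ and $0\le T_B(M)\le I$. Following~\cite{NSW25}, for $\gamma\ge1$ set
\begin{align}
E_\gamma^{\PPT}(\rho\Vert\sigma)&\coloneqq\sup_{M\in\cM_{\PPT}}\Tr[M(\rho-\gamma\sigma)],\\
E_\gamma^{\PPT}(\cP\Vert\cQ)&\coloneqq\sup_{\omega_{RA}}E_\gamma^{\PPT}\!\left(\cP(\omega_{RA})\Vert\cQ(\omega_{RA})\right).
\end{align}
It suffices to use pure inputs with $R\simeq A$, so both suprema are attained. A pair of states or channels is $(\varepsilon,\delta)$-private under PPT measurements exactly when $E^{\PPT}_{e^\varepsilon}\le\delta$ for both orders of the pair~\cite[Propositions~6 and~9]{NSW25}.

\begin{definition}[PPT Auditing]\label{def:audit}
An instance consists of an integer $n\ge1$ in unary and two circuits. In the state version, the circuits prepare states $\rho_{RB}$ and $\sigma_{RB}$. In the channel version, they implement channels $\cP_{A\to B}$ and $\cQ_{A\to B}$. The task is to decide which of the following holds, given the promise that one does:
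\begin{itemize}
\item \emph{Exposed:} the pair has $E_1^{\PPT}=1$.
\item \emph{Private:} the pair has $E_1^{\PPT}\le2^{-n}$.
\end{itemize}
\end{definition}

The quantity $E_1^{\PPT}$ is symmetric, because $M\mapsto I-M$ preserves $\cM_{\PPT}$. A private pair therefore has $E_\gamma^{\PPT}\le2^{-n}$ for all $\gamma\ge1$ and both orders. For an exposed pair, an optimal measurement accepts one member with certainty and never accepts the other, so that $E_\gamma^{\PPT}=1$ for all $\gamma\geq 1$ and both orders.

\section{Hiding Fourier Coefficients from PPT Measurements}\label{sec:encoding}

In this section, we show how to impose linear constraints on a PPT adversary without otherwise limiting it.

\begin{definition}[Admissible Functions]
Fix pairs $(\phi_j,\psi_j)\in\F_2^N\times\F_2^N$ for $j=1,\dots,J$. A frequency $s\in\F_2^N$ is \emph{forbidden} if $s\cdot\phi_j=s\cdot\psi_j=1$ for some $j$, and it is \emph{allowed} otherwise. A function $h:\F_2^N\to\mathbb R$ is \emph{admissible} if $\widehat h(s)=0$ for every forbidden $s$.
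\end{definition}

For $a\in\{0,1\}$, let $|\eta_a\rangle\coloneqq e^{-i\pi Y/8}|a\rangle$. These vectors are real and satisfy $H|\eta_a\rangle=(-1)^a|\eta_a\rangle$. Fix an integer $\lambda\ge1$. For $x\in\F_2^N$, the channel $\cT_x$ has input qubits $A_{jk}$, with $j\le J$ and $k\le\lambda$, and acts as follows.
\begin{enumerate}
\item For each $(j,k)$, choose a uniform bit $b_{jk}$ and prepare a qubit $B_{jk}$ in the state $|\eta_{b_{jk}}\rangle$.
\item Apply $\CZ$ to $A_{jk}B_{jk}$, and measure $A_{jk}$ in the basis $\{|\eta_0\rangle,|\eta_1\rangle\}$ to obtain a bit $a_{jk}$.
\item Output only the qubits $B_{jk}$ and the string
\begin{equation}\label{eq:mask}
y=x+\sum_{j,k}(a_{jk}\phi_j+b_{jk}\psi_j).
\end{equation}
\end{enumerate}
The whole output forms the system $B$. Up to a phase, $e^{-i\pi Y/8}$ is a Clifford conjugate of the $T$ gate. Hence, given $x$, the channel is implemented exactly by a circuit of size polynomial in $N$, $J$, and $\lambda$.

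A \emph{PPT strategy} consists of a pure input $\omega_{RA}$ and an operator $M\in\cM_{\PPT}$. Its \emph{response} is the function $g(x)\coloneqq\Tr[M\cT_x(\omega_{RA})]$.

\begin{proposition}[Responses of PPT Strategies]\label{prop:encoding}
The channels $\cT_x$ have the following properties.
\begin{enumerate}
\item Their Choi states are mutually orthogonal.
\item Every admissible $h:\F_2^N\to[0,1]$ is the response of a PPT strategy with maximally entangled input.
\item For the response $g$ of any PPT strategy, there is an admissible $h$ with $\max_x|g(x)-h(x)|\le2^{N-\lambda/2}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
In the Choi state, $a_{jk}$ and $b_{jk}$ are the values of two commuting observables. Each is invariant under $T_B$, whereas the partial transpose of their product has only half of full rank. See Appendix~\ref{app:encoding} for the proof.
\end{IEEEproof}

\begin{remark}[Two Special Cases]\label{rem:cases}
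Let $x$ contain two blocks $\theta^0$ and $\theta^1$, and use all pairs $(e,e')$ of unit vectors with $e$ in the first block and $e'$ in the second. This forbids exactly the frequencies that involve both blocks. The adversary can read either block, as in a one-time memory.

Alternatively, let $x$ contain a block $q$ and a bit $\kappa$, and use the pairs $(e,e+e_\kappa)$ with $e$ a unit vector in the block $q$. This forbids exactly the frequencies that involve $q$ but not $\kappa$. For any Boolean function $\pi$, the adversary can then evaluate $\kappa\oplus\pi(q)$, while learning almost nothing about $q$ if $\kappa$ is uniform.
\end{remark}

\section{Soundness against Signed Strategies}\label{sec:pcp}

In this section, we state the classical part of the reduction. A \emph{proof} is a function $\pi:\{0,1\}^\nu\to\{0,1\}$, whose arguments we call addresses. A \emph{test} is a Boolean formula with binary AND and OR gates, each leaf of which is a constant, a bit $\pi(z)$, or the negation of such a bit. Its size is its number of leaves. We also regard a test as a $\{0,1\}$-valued function of $\pi$. For a random test $G$, the function $\E G$ is then its acceptance probability.

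\begin{definition}[Formula Norm]
For a real function $\varphi$ of the proof, define
\begin{equation}
\Vert\varphi\Vert_S\coloneqq\inf\Big\{\sum_i|\alpha_i| : \varphi=\sum_i\alpha_iF_i\Big\},
\end{equation}
where the $\alpha_i$ are real and the $F_i$ are tests of size at most $S$. The infimum of the empty set is $+\infty$.
\end{definition}

\begin{proposition}[PCP with Small Formula Norm]\label{prop:pcp}
For every language $\mathsf L\in\EXP$, there are a polynomial $S=S(|\xi|+n)$ and a randomized polynomial-time procedure with the following properties. On input $(\xi,1^n)$, the procedure outputs a test $G$ of size at most $S$, with addresses of a fixed length $\nu\le S$.
\begin{enumerate}
\item If $\xi\in\mathsf L$, then some proof satisfies every possible output $G$.
\item If $\xi\notin\mathsf L$, then $\Vert\E G\Vert_S\le2^{-n}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:pcp}.
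\end{IEEEproof}

\begin{remark}[Signed Strategies]
The second property says that $|\Lambda(\E G)|\le2^{-n}$ for every linear functional $\Lambda$ with $|\Lambda(F)|\le1$ on all tests of size at most $S$. Evaluation at a fixed proof is such a functional, and a no-signaling strategy that answers $S$ queries also defines one. Here, however, $\Lambda(F)$ may be negative, and $F\le F'$ need not imply $\Lambda(F)\le\Lambda(F')$. Conditioning and union bounds are thus unavailable, and our analysis uses algebraic identities instead.
\end{remark}

\section{Applications to Privacy Auditing}\label{sec:audit}

In this section, we combine Propositions~\ref{prop:encoding} and~\ref{prop:pcp}. We use the following known way to reveal one value of a formula and nothing else.

\begin{lemma}[Garbling~\cite{Spi71,Bar89,Kil88}]\label{lem:garble}
For every $S$, there are distributions $\cD_0$ and $\cD_1$ with disjoint supports for which the following holds. Given a formula $F(a_1,\dots,a_S)$ of size at most $S$, one can sample in polynomial time strings $(\theta_i^0,\theta_i^1)_{i=1}^S$, of a length depending only on $S$, such that for every $a\in\{0,1\}^S$,
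\begin{equation}
\theta^a\coloneqq(\theta_1^{a_1},\dots,\theta_S^{a_S})\sim\cD_{F(a)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
After balancing the formula~\cite{Spi71}, Barrington's construction~\cite{Bar89} gives permutations $\tau_t^0,\tau_t^1$ of five letters, for $t=1,\dots,K=\operatorname{poly}(S)$, and indices $i(t)$. The product $\prod_t\tau_t^{a_{i(t)}}$ is the identity if $F(a)=0$ and a fixed five-cycle if $F(a)=1$. By inserting identities, we may assume that $i(t)\equiv t\pmod S$ and that $K$ is a multiple of $S$ depending only on $S$. As in~\cite{Kil88}, replace $\tau_t^b$ by $r_{t-1}^{-1}\tau_t^br_t$, where $r_0$ and $r_K$ are the identity and the other $r_t$ are independent and uniform. Let $\theta_i^b$ list the resulting permutations with superscript $b$ and $i(t)=i$. Then $\theta^a$ is uniform among the sequences with the prescribed product.
\end{IEEEproof}

\medskip
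Fix $S$ and $\nu$. The strings that we encode have the form
\begin{equation}
x=\big(\beta,(q_i,\kappa_i,\theta_i^0,\theta_i^1)_{i=1}^S\big),
\end{equation}
where $\beta$ and $\kappa_i$ are bits and $q_i\in\{0,1\}^\nu$. We use the pair $(e_\beta,e_\beta)$ and, for each $i$, both families of pairs in Remark~\ref{rem:cases}. A frequency is then allowed exactly when
\begin{enumerate}
\item[(i)] it does not involve $\beta$;
\item[(ii)] for each $i$, it involves $q_i$ only if it involves $\kappa_i$;
\item[(iii)] for each $i$, it does not involve both $\theta_i^0$ and $\theta_i^1$.
\end{enumerate}

For a test $F$ of size at most $S$, we define a distribution $\mu_F$ on the coordinates other than $\beta$. Choose a uniformly random injection $\iota$ from the set of addresses occurring in $F$ to $\{1,\dots,S\}$. Set $q_{\iota(z)}=z$, and set the remaining $q_i$ to zero. Choose the bits $\kappa_i$ independently and uniformly. Finally, obtain the strings $\theta_i^b$ by applying Lemma~\ref{lem:garble} to the formula $F_{\iota,\kappa}(a)$ that results from substituting
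\begin{equation}\label{eq:substitute}
\pi(z)\coloneqq a_{\iota(z)}\oplus\kappa_{\iota(z)}
\end{equation}
into $F$. We write $\mu_0$ when $F$ is the constant zero.

\begin{proposition}[Admissible Functions Give Signed Strategies]\label{prop:linear}
For every admissible $h$, there is a linear functional $\Lambda$ on real functions of the proof such that
\begin{equation}
\E_{\mu_F}h-\E_{\mu_0}h=\Lambda(F)
\end{equation}
for all tests $F$ of size at most $S$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:linear}.
\end{IEEEproof}

\medskip
We can now prove the main result.

\begin{proposition}[Complexity of PPT Auditing]\label{prop:main}
Both versions of PPT auditing in Definition~\ref{def:audit} are $\EXP$-complete. They remain $\EXP$-hard for every fixed $n\ge1$, even if the two states (respectively, the two Choi states) are promised to be orthogonal.
\end{proposition}
\begin{IEEEproof}
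Membership in $\EXP$ follows from the SDPs of~\cite{NSW25}; see Appendix~\ref{app:consequences}.

For hardness, fix $\mathsf L\in\EXP$, an input $\xi$, and $n\geq 1$. Let $G$ and $S$ be given by Proposition~\ref{prop:pcp} with $n+3$ in place of $n$. Let $N$ be the length of $x$, and set $\lambda\coloneqq2(N+n+3)$ and $\zeta\coloneqq2^{-n-3}$. Define
\begin{equation}
\cP\coloneqq\E_G\,\E_{x'\sim\mu_G}\cT_{(1,x')},\qquad
\cQ\coloneqq\E_{x'\sim\mu_0}\cT_{(0,x')},
\end{equation}
and let $\rho$ and $\sigma$ be their Choi states. The two mixtures use different values of $\beta$, so $\rho$ and $\sigma$ are orthogonal by Proposition~\ref{prop:encoding}. Also,
\begin{equation}\label{eq:sandwich}
E_1^{\PPT}(\rho\Vert\sigma)\le E_1^{\PPT}(\cP\Vert\cQ)\le1.
\end{equation}

\underline{Case $\xi\in\mathsf L$:} Let $\pi$ satisfy every possible $G$. Put $a_i\coloneqq\kappa_i\oplus\pi(q_i)$, and let $h(x)$ be one if $\theta^a$ lies in the support of $\cD_1$ and zero otherwise. This function does not depend on $\beta$. Its average over $\kappa_i$ does not depend on $q_i$. Splitting according to the value of $a_i$ writes it as a function independent of $\theta_i^0$ plus a function independent of $\theta_i^1$. Thus its frequencies satisfy (i)--(iii), and $h$ is admissible.

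By~\eqref{eq:substitute}, $h=F(\pi)$ on the support of $\mu_F$. The measurement provided by part~2 of Proposition~\ref{prop:encoding} therefore accepts $\rho$ with certainty and never accepts $\sigma$. Both divergences in~\eqref{eq:sandwich} equal one.

\underline{Case $\xi\notin\mathsf L$:} Let $g$ be the response of a PPT strategy $(\omega,M)$. By part~3 of Proposition~\ref{prop:encoding}, it is within $\zeta$ of an admissible $h$, which takes values in $[-\zeta,1+\zeta]$. The functional of Proposition~\ref{prop:linear} then satisfies $|\Lambda(F)|\le1+2\zeta\le2$ on every test of size at most $S$. Consequently,
\begin{align}
\Tr[M(\cP(\omega)-\cQ(\omega))]&\le2\zeta+\Lambda(\E G)\notag\\
&\le2\zeta+2\Vert\E G\Vert_S\le2^{-n-1}.
\end{align}
Both divergences in~\eqref{eq:sandwich} are at most $2^{-n-1}$.

\underline{Circuits:} The two distributions of $x$ are sampled in time polynomial in $|\xi|+n$. Replace each uniform sample by a sufficiently long random binary integer, reduced modulo the size of the set. With polynomially many fair coins, this changes each distribution by at most $2^{-n-2}$ in total variation and does not enlarge its support. Orthogonality and the first case are unaffected, and the bound in the second case becomes at most $2^{-n}$. Fair coins, classical computation, $\cT_x$, and the maximally entangled input all have exact circuits, which can be written down in polynomial time.
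\end{IEEEproof}

\begin{proposition}[Limits on Estimation]\label{prop:consequences}
Fix $\gamma\ge1$, and consider estimating $E_\gamma^{\PPT}$ within additive error $1/3$, for states or for channels given by circuits of total description length $m$.
\begin{enumerate}
\item There is a constant $c>0$ such that no deterministic classical algorithm does this in time $O(2^{m^c})$.
\item Unless $\PSPACE=\EXP$, no polynomial-space algorithm and no bounded-error polynomial-time quantum algorithm does this.
\end{enumerate}
Furthermore, unless $\PSPACE=\EXP$, no algorithm using polylogarithmic work space estimates $E_1^{\PPT}(\rho\Vert\sigma)$ within $1/3$ from explicitly given rational density matrices.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:consequences}.
\end{IEEEproof}

\begin{remark}[Certifying Privacy]
An auditor might ask the designer of a mechanism to prove that it is private. Since $\mathsf{QIP}=\PSPACE$~\cite{JJUW11} and $\EXP$ is closed under complement, Proposition~\ref{prop:main} shows that the private instances have no polynomial-time quantum interactive proof unless $\PSPACE=\EXP$. For unrestricted measurements, such proofs do exist.
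\end{remark}

\section{Concluding Remarks and Future Work}

We showed that auditing privacy under PPT measurements is $\EXP$-complete for states and channels given by circuits. Unless $\PSPACE=\EXP$, an efficient audit must therefore exploit additional structure, such as the symmetries used in~\cite{NSW25}.

Several questions remain. Our private instances have an exponentially small $\delta$, and we have not determined the complexity of the problem when $\delta=0$ is promised in the private case. We have not optimized the exponent $c$ in Proposition~\ref{prop:consequences}. Finally, the measurement that exposes a pair is only shown to be PPT, so the reduction makes no hardness claim for smaller measurement classes.

\begin{thebibliography}{99}

\bibitem{HRF23}
C.~Hirche, C.~Rouz\'e, and D.~S. Fran\c{c}a, ``Quantum differential privacy: An information theory perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~9, pp.~5771--5787, 2023.

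\bibitem{NGW24}
T.~Nuradha, Z.~Goldfeld, and M.~M. Wilde, ``Quantum pufferfish privacy: A flexible privacy framework for quantum systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~8, pp.~5731--5762, 2024.

\bibitem{NSW25}
T.~Nuradha, V.~Singh, and M.~M. Wilde, ``Measured hockey-stick divergence and its applications to quantum pufferfish privacy,'' in \emph{Proc. IEEE ISIT}, 2025.

\bibitem{Wat02}
J.~Watrous, ``Limits on the power of quantum statistical zero-knowledge,'' in \emph{Proc. FOCS}, 2002.

\bibitem{RW05}
B.~Rosgen and J.~Watrous, ``On the hardness of distinguishing mixed-state quantum computations,'' in \emph{Proc. CCC}, 2005.

\bibitem{JJUW11}
R.~Jain, Z.~Ji, S.~Upadhyay, and J.~Watrous, ``QIP = PSPACE,'' \emph{J. ACM}, vol.~58, no.~6, 2011.

\bibitem{LS26}
M.~Liu and X.~Shi, ``Estimating the quantum hockey-stick divergence on near-term quantum hardware,'' 2026. arXiv:2611.37539.

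\bibitem{GNP20}
M.~Gaboardi, K.~Nissim, and D.~Purser, ``The complexity of verifying loop-free programs as differentially private,'' in \emph{Proc. ICALP}, 2020.

\bibitem{BHP08}
M.~Ben-Or, A.~Hassidim, and H.~Pilpel, ``Quantum multi prover interactive proofs with communicating provers,'' in \emph{Proc. FOCS}, 2008.

\bibitem{GHMW15}
G.~Gutoski, P.~Hayden, K.~Milner, and M.~M. Wilde, ``Quantum interactive proofs and the complexity of separability testing,'' \emph{Theory of Computing}, vol.~11, pp.~59--103, 2015.

\bibitem{DLT02}
D.~P. DiVincenzo, D.~W. Leung, and B.~M. Terhal, ``Quantum data hiding,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~3, pp.~580--598, 2002.

\bibitem{Liu14}
Y.-K. Liu, ``Building one-time memories from isolated qubits,'' in \emph{Proc. ITCS}, 2014. arXiv:1304.5007.

\bibitem{KRR14}
Y.~T. Kalai, R.~Raz, and R.~D. Rothblum, ``How to delegate computations: The power of no-signaling proofs,'' in \emph{Proc. STOC}, 2014.

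\bibitem{HR18}
J.~Holmgren and R.~D. Rothblum, ``Delegating computations with (almost) minimal time and space overhead,'' in \emph{Proc. FOCS}, 2018.

\bibitem{KRRe16}
Y.~T. Kalai, R.~Raz, and O.~Regev, ``On the space complexity of linear programming with preprocessing,'' in \emph{Proc. ITCS}, 2016.

\bibitem{BFLS91}
L.~Babai, L.~Fortnow, L.~A. Levin, and M.~Szegedy, ``Checking computations in polylogarithmic time,'' in \emph{Proc. STOC}, 1991.

\bibitem{RS96}
R.~Rubinfeld and M.~Sudan, ``Robust characterizations of polynomials with applications to program testing,'' \emph{SIAM J. Comput.}, vol.~25, no.~2, pp.~252--271, 1996.

\bibitem{BS08}
E.~Ben-Sasson and M.~Sudan, ``Short PCPs with polylog query complexity,'' \emph{SIAM J. Comput.}, vol.~38, no.~2, pp.~551--607, 2008.

\bibitem{FK97}
U.~Feige and J.~Kilian, ``Making games short,'' in \emph{Proc. STOC}, 1997.

\bibitem{GKR08}
S.~Goldwasser, Y.~T. Kalai, and G.~N. Rothblum, ``One-time programs,'' in \emph{Proc. CRYPTO}, 2008.

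\bibitem{Bar89}
D.~A. Barrington, ``Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$,'' \emph{J. Comput. Syst. Sci.}, vol.~38, no.~1, pp.~150--164, 1989.

\bibitem{Kil88}
J.~Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{Proc. STOC}, 1988.

\bibitem{Spi71}
P.~M. Spira, ``On time-hardware complexity tradeoffs for Boolean functions,'' in \emph{Proc. 4th Hawaii Int. Conf. on System Sciences}, 1971.

\bibitem{Vol99}
H.~Vollmer, \emph{Introduction to Circuit Complexity}. Springer, 1999.

\bibitem{AB09}
S.~Arora and B.~Barak, \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\end{thebibliography}

\onecolumn
\appendix

\subsection{Proof of Proposition~\ref{prop:encoding}}\label{app:encoding}

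\underline{The two-qubit gadget:} On one qubit of $R$ and one qubit of $B$, define
\begin{equation}
U\coloneqq\CZ(H\otimes I)\CZ=\frac{X\otimes Z+Z\otimes I}{\sqrt2},\qquad
V\coloneqq\CZ(I\otimes H)\CZ=\frac{Z\otimes X+I\otimes Z}{\sqrt2}.
\end{equation}
These operators commute, and $\CZ|\eta_a\rangle|\eta_b\rangle$ is a joint eigenvector with eigenvalues $(-1)^a$ and $(-1)^b$. Since $X$ and $Z$ are symmetric matrices, $T_B(U)=U$ and $T_B(V)=V$. Multiplying out gives
\begin{equation}
T_B(UV)=\tfrac12\,(XZ\otimes XZ+X\otimes I+I\otimes X+Z\otimes Z)
=\tfrac12\,(I+X\otimes X)(X\otimes I+Z\otimes Z).
\end{equation}
The operators $X\otimes I$ and $Z\otimes Z$ anticommute with each other and commute with $X\otimes X$. Hence $T_B(UV)^2=I+X\otimes X$, and so
\begin{equation}\label{eq:gadget}
|T_B(UV)|=\frac{I+X\otimes X}{\sqrt2},\qquad \frac12\Tr_B|T_B(UV)|=\frac{I}{\sqrt2}.
\end{equation}

\underline{Part 1:} Because $\CZ$ is diagonal and $|\eta_a\rangle$ is real,
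\begin{equation}
\langle\eta_a|_A\,\CZ_{AB}\,|\Gamma\rangle_{RA}|\eta_b\rangle_B=\CZ_{RB}\,|\eta_a\rangle_R|\eta_b\rangle_B.
\end{equation}
The vectors $|y\rangle\otimes\bigotimes_{j,k}\CZ|\eta_{a_{jk}}\rangle|\eta_{b_{jk}}\rangle$ form an orthonormal basis of $RB$, and each of them satisfies~\eqref{eq:mask} for exactly one $x$. Let $\Pi_x$ project onto the span of those that satisfy it for $x$. The Choi operator of $\cT_x$ is then $\Gamma_x=2^{-J\lambda}\Pi_x$, where the factor comes from the choice of the bits $b_{jk}$. The projections $\Pi_x$ are mutually orthogonal and sum to the identity, which proves part~1.

\underline{Part 2:} For $s\in\F_2^N$, let $Z^s\coloneqq\bigotimes_iZ^{s_i}$ act on the register holding $y$, and define
\begin{equation}
W_s\coloneqq Z^s\otimes\bigotimes_{j=1}^J\big(U^{s\cdot\phi_j}V^{s\cdot\psi_j}\big)^{\otimes\lambda}.
\end{equation}
Evaluating $W_s$ on the basis above and using~\eqref{eq:mask} shows that $W_s=\sum_x\chi_s(x)\Pi_x$. For an admissible $h$ with values in $[0,1]$, set
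\begin{equation}
M\coloneqq\sum_xh(x)\Pi_x=\sum_{s\text{ allowed}}\widehat h(s)W_s.
\end{equation}
The first expression shows that $0\le M\le I$ and that $M$ accepts the Choi state of $\cT_x$ with probability $h(x)$. For allowed $s$, no factor $UV$ occurs in $W_s$, so $T_B(W_s)=W_s$. Thus $T_B(M)=M$, and $M\in\cM_{\PPT}$.

\underline{Part 3:} Write the input vector as $(K\otimes I)|\Gamma\rangle$, and put $\varrho\coloneqq K^\dagger K$ and $\Omega\coloneqq(K^\dagger\otimes I)M(K\otimes I)$. Then $\varrho$ is a state, $g(x)=\Tr[\Omega\Gamma_x]$, and $0\le T_B(\Omega)\le\varrho\otimes I_B$. With $d_B=2^{N+J\lambda}$, we have $\widehat g(s)=2^{-N}\sum_x\chi_s(x)g(x)=\Tr[\Omega W_s]/d_B$. Therefore
\begin{equation}
|\widehat g(s)|=\frac1{d_B}\big|\Tr[T_B(\Omega)T_B(W_s)]\big|
\le\frac1{d_B}\Tr\big[T_B(\Omega)\,|T_B(W_s)|\big]
\le\frac1{d_B}\Tr\big[(\varrho\otimes I_B)\,|T_B(W_s)|\big].
\end{equation}
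The operator $|T_B(W_s)|$ is a tensor product of identities and copies of $|T_B(UV)|$. If $s$ is forbidden, there are at least $\lambda$ such copies, and~\eqref{eq:gadget} gives $|\widehat g(s)|\le2^{-\lambda/2}$. Deleting the at most $2^N$ forbidden terms from the Fourier expansion of $g$ gives the required $h$.

\subsection{Proof of Proposition~\ref{prop:pcp}}\label{app:pcp}

We first describe the verifier. We then prove three lemmas, which show that certain products of at most three acceptance probabilities have small norm once they are multiplied by the probability that the verifier accepts. A binary search finally writes the constant function one as a combination of high powers of these products.

Besides the triangle inequality, we use two properties of the formula norm. Taking conjunctions of tests gives
\begin{equation}\label{eq:submult}
\Vert\varphi\varphi'\Vert_{S+S'}\le\Vert\varphi\Vert_S\Vert\varphi'\Vert_{S'}.
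\end{equation}
Also, if $F$ is a random test of size at most $S$, then $\Vert\E F\Vert_S\le1$ and $\Vert1-\E F\Vert_S\le1$.

\medskip
\noindent\textbf{Arithmetization.}
The usual tableau construction (see, e.g.,~\cite{AB09}) associates with $\xi$ an exponentially large circuit without inputs. Its gates are indexed by $\{0,1\}^m$, where $m=\operatorname{poly}(|\xi|)$, and it has the following properties. Gate $0^m$ has value zero. Every other gate $v$ is the NAND of two gates $v'$ and $v''$, possibly equal, that precede $v$ lexicographically. Gate $1^m$ has value one exactly when $\xi\in\mathsf L$. The map $v\mapsto(v',v'')$ is computed by a Boolean wiring circuit that can be constructed in polynomial time.

Let $w=(v,v',v'',\dots)$ be a list of $k$ distinct variables, one for each wire of the wiring circuit. For each gate of the wiring circuit, take the multilinear polynomial indicating that its output is consistent with its inputs. Let $\Psi(w)$ be the product of these polynomials and $1-\prod_i(1-v_i)$. For Boolean $w$, we have $\Psi(w)=1$ if $w$ is the correct evaluation of the wiring circuit on some $v\ne0^m$, and $\Psi(w)=0$ otherwise. Let $D_0$ be the sum of the degrees of the factors of $\Psi$, and put $D\coloneqq D_0+2m$. Let $p$ be the least prime above $1000D$, and let $\F\coloneqq\F_p$. All these parameters are polynomial in $|\xi|$.

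Let $f_0^*:\F^m\to\F$ be the multilinear extension of the true gate values of the large circuit. It is defined whether or not $\xi\in\mathsf L$. The polynomial $\Psi(w)\big(f_0^*(v)+f_0^*(v')f_0^*(v'')-1\big)$ has total degree at most $D$ and vanishes on $\{0,1\}^k$. Dividing it successively by the polynomials $w_i(w_i-1)$ leaves a multilinear remainder that vanishes on $\{0,1\}^k$ and is therefore zero. The polynomial thus equals $\sum_{i=1}^kw_i(w_i-1)f_i^*(w)$, for some $f_i^*$ of total degree at most $D$.

\medskip
\noindent\textbf{The verifier.}
A proof consists of tables $f_0:\F^m\to\F$ and $f_1,\dots,f_k:\F^k\to\F$. Each entry occupies $\lceil\log_2p\rceil$ bits and is read modulo $p$. The tables $f_i=f_i^*$ satisfy the following identities for all values of the variables $z$, $y$, $t$, and $w$:
\begin{align}
\sum_{j=0}^{D+1}(-1)^j\binom{D+1}{j}f_i(z+jy)&=0 &&(0\le i\le k),\label{eq:I0}\\
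f_0(z+te_i)&=(1-t)f_0(z)+tf_0(z+e_i)&&(1\le i\le m),\label{eq:I1}\\
\Psi(w)\big(f_0(v)+f_0(v')f_0(v'')-1\big)&=\sum_{i=1}^kw_i(w_i-1)f_i(w).\label{eq:I2}
\end{align}
Writing $w$ for its tuple of variables, each identity has the form
\begin{equation}\label{eq:form}
C\big(w,f_{i_1}(L_1w),\dots,f_{i_b}(L_bw)\big)=0,
\end{equation}
where $b=\operatorname{poly}(|\xi|)$ and the $L_j$ are surjective affine maps. If $w$ is replaced by an affine function of one variable, and the other arguments of $C$ by univariate polynomials of degree at most $D$, then the result has degree at most $3D$.

A \emph{corrected read} of a table $f_i$ at a point $z$ is the value $-\sum_{t\ne0}f_i(z+ty)$, where the direction $y$ is uniform. Different reads always use independent directions, even when they are made at the same point. A polynomial of degree less than $p-1$ sums to zero over $\F$, so a corrected read of $f_i^*$ at $z$ always equals $f_i^*(z)$.

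The verifier has the following \emph{checks}. For each identity, one check evaluates it at a uniformly random tuple of variables, using the table entries directly. Two further checks require that a corrected read of $f_0$ at $0^m$ equals zero, and that a corrected read of $f_0$ at $1^m$ equals one. A \emph{round} is the conjunction of one independent instance of every check. Let $P=P(\pi)$ be the probability that a round accepts.

The test $G$ is the conjunction of $\ell r$ independent rounds, where $\ell$ and $r$ are polynomially bounded and are fixed below. Thus $\E G=P^{\ell r}$. If $\xi\in\mathsf L$, then the tables $f_i^*$ pass every check, which proves part~1.

Iterated addition and threshold functions have efficiently constructible formulas of polynomial size~\cite{Vol99}, as do all functions of $O(\log p)$ bits. Once its randomness is fixed, each check is a composition of constant depth of such functions. The same holds for the auxiliary tests below. Some of the auxiliary tests contain values of $f_0^*$ as constants, which is harmless because they occur only in the analysis.

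\medskip
\noindent\textbf{Covered tests.}
We say that a random test $F$ is \emph{covered by $K$ checks} if there are random tests $G_1,\dots,G_K$, jointly distributed with $F$, with two properties. Each $G_i$ on its own has the distribution of one of the checks. For every outcome of the randomness and every proof, $F=1$ implies that some $G_i=0$. The $G_i$ need not be independent. A test that implies a covered test is also covered.

\begin{lemma}\label{lem:cover}
If $F$ is covered by $K$ checks, then for every integer $\ell\geq 1$,
\begin{equation}
\Vert P^\ell\,\E F\Vert_{S'}\le\frac K{\ell+1},
\end{equation}
where $S'$ is polynomial in $|\xi|$, $K$, $\ell$, and the maximum size of $F$.
\end{lemma}
\begin{IEEEproof}
Complete each $G_i$ to a round by adding independent checks, which preserves the covering implication. Choose $i$ uniformly and independently from $\{1,\dots,K\}$, and set
\begin{equation}
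G'\coloneqq G_i,\qquad F'\coloneqq F\wedge G_1\wedge\dots\wedge G_{i-1}\wedge\neg G_i.
\end{equation}
Then $\E G'=P$, and $F'$ and $G'$ never both accept. Whenever $F=1$, exactly one value of $i$ gives $F'=1$, so $\E F'=\E F/K$.

Take independent copies $(F'_j,G'_j)$ of this pair for $j=0,\dots,\ell$. The $\ell+1$ tests $F'_j\wedge\bigwedge_{j'\ne j}G'_{j'}$ are mutually exclusive. Their disjunction is therefore a random test with acceptance probability $(\ell+1)P^\ell\,\E F/K$, and so this function has norm at most one.
\end{IEEEproof}

\medskip
The next lemma applies the row-and-column argument of~\cite{RS96}.

\begin{lemma}\label{lem:local}
There is $K_0=\operatorname{poly}(|\xi|)$ with the following property. For every identity~\eqref{eq:form} and every fixed $w$, the test that accepts when corrected reads at $L_1w,\dots,L_bw$ violate the identity is covered by at most $K_0$ checks.
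\end{lemma}
\begin{IEEEproof}
Let $y_j$ be the direction of the $j$th read. Choose a uniform $y$ in the domain of $w$, independently of these directions, and put $y_j'\coloneqq L_j(w+y)-L_jw$. By surjectivity, $y_j'$ is uniform, and it is independent of $y_j$. Consider the arrays
\begin{equation}
Q_j(s,t)\coloneqq f_{i_j}(L_jw+sy_j+ty_j'),\qquad s,t\in\F.
\end{equation}
For each $j$ and each $(s,t)$, we use~\eqref{eq:I0} at the point $L_jw+sy_j+ty_j'$, with direction $y_j'$ if $s\ne0$, and also with direction $y_j$ if $t\ne0$. In each case, the point and the direction are jointly uniform. In addition, we use the identity~\eqref{eq:form} at $w+ty$ for each $t\ne0$, and each such point is uniform. These are at most $2bp^2+p$ correctly distributed checks. Suppose that they all pass.

A function on $\F$ is a polynomial of degree less than $p$, and a finite difference lowers a positive degree by exactly one. Hence every row $s\ne0$ and every column $t\ne0$ of $Q_j$ has degree at most $D$. Choose $\Sigma\subset\F\setminus\{0\}$ with $|\Sigma|=D+1$. Let $\widetilde Q_j$ be the polynomial of degree at most $D$ in each variable that agrees with $Q_j$ on $\Sigma\times\Sigma$. The agreement extends first to the rows $s\in\Sigma$, then to all columns $t\ne0$, and then to all rows $s\ne0$. So $Q_j=\widetilde Q_j$ everywhere except possibly at $(0,0)$. In particular, the $j$th corrected read equals $-\sum_{s\ne0}\widetilde Q_j(s,0)=\widetilde Q_j(0,0)$.

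The polynomial $C\big(w+ty,\widetilde Q_1(0,t),\dots,\widetilde Q_b(0,t)\big)$ in $t$ has degree at most $3D<p-1$, and it vanishes at every $t\ne0$. It thus vanishes at $t=0$, which says that the corrected reads satisfy the identity.
\end{IEEEproof}

\medskip
Now make one corrected read of $f_0$ at $z+ty$ for each $t\in\F$, with $z$ and $y$ fixed. If the results do not form a polynomial in $t$ of degree at most $D$, then they violate~\eqref{eq:I0} at $(z+ty,y)$ for some $t$. By Lemma~\ref{lem:local}, this event is covered by at most $pK_0$ checks. We fix
\begin{equation}
\ell\coloneqq1000\,pK_0,
\end{equation}
so that Lemma~\ref{lem:cover} gives the bound $10^{-3}$ for each of the covered tests considered so far.

\medskip
\noindent\textbf{Comparison with the true computation.}
Assume from now on that $\xi\notin\mathsf L$. For $z\in\F^m$, call a corrected read of $f_0$ at $z$ \emph{right} if it equals $f_0^*(z)$, and let $c(z)$ be the probability that it is right. For a binary string $u$ of length at most $m$, define
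\begin{equation}
\F_u\coloneqq\{u\}\times\F^{m-|u|},\qquad c_u\coloneqq\E_{z\in\F_u}\,c(z).
\end{equation}
Both $c(z)$ and $c_u$ are functions of the proof, and both are acceptance probabilities of random tests of polynomial size. For a gate $v$, we have $c_v=c(v)$.

\begin{lemma}\label{lem:patterns}
There is $S_0=\operatorname{poly}(|\xi|)$ such that $\Vert P^\ell\,\Xi\Vert_{S_0}\le1/200$ for each of the following functions $\Xi$:
\begin{enumerate}
\item[(a)] $c_u(1-c_v)$, where $u$ is a prefix of the gate $v$, possibly $v$ itself;
\item[(b)] $c_{u0}\,c_{u1}(1-c_u)$, where $|u|<m$;
\item[(c)] $c_{v'}\,c_{v''}(1-c_v)$, where $v\ne0^m$ is a gate with inputs $v'$ and $v''$;
\item[(d)] $1-c_{0^m}$ and $c_{1^m}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We omit the size subscripts. Each is bounded by a fixed polynomial in $|\xi|$, independent of the points and prefixes involved.

\underline{Case (a):} We prove, more generally, that
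\begin{equation}\label{eq:line}
\Vert P^\ell c_u(1-c(z))\Vert\le2\cdot10^{-3}\qquad\text{for every }z\in\F_u.
\end{equation}
Choose $y$ uniformly from $\{0\}^{|u|}\times\F^{m-|u|}$, and make a corrected read at $z+ty$ for each $t\in\F$. Let $\Delta$ be zero if the read for $t=0$ is right. Otherwise, let $\Delta$ be the number of $t\ne0$ whose reads are right. For $t\ne0$, the point $z+ty$ is uniform in $\F_u$, and hence
\begin{equation}
(p-1)\,c_u(1-c(z))=\E\Delta=\sum_{i=1}^{p-1}\Pr[\Delta\ge i].
\end{equation}
Each event $\Delta\ge i$ is a random test of polynomial size, so $\Vert P^\ell\Pr[\Delta\ge i]\Vert\le1$.

Suppose that the reads form a polynomial of degree at most $D$ and that the read for $t=0$ is not right. Subtracting $f_0^*(z+ty)$ gives a nonzero polynomial of degree at most $D$, so $\Delta\le D$. For $i>D$ and each fixed $y$, the test $\Delta\ge i$ is therefore covered by at most $pK_0$ checks. Lemma~\ref{lem:cover} and averaging over $y$ give $\Vert P^\ell\Pr[\Delta\ge i]\Vert\le10^{-3}$ for such $i$. The norm in~\eqref{eq:line} is thus at most $D/(p-1)+10^{-3}\le2\cdot10^{-3}$.

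\underline{Case (b):} For $z=(u,t,z')\in\F_u$, put $z_0\coloneqq(u,0,z')\in\F_{u0}$ and $z_1\coloneqq(u,1,z')\in\F_{u1}$. Multiply the identity
\begin{equation}
1=(1-c(z_0))+c(z_0)(1-c(z_1))+c(z_0)c(z_1)
\end{equation}
by $P^\ell c_{u0}c_{u1}(1-c(z))$. By~\eqref{eq:submult} and~\eqref{eq:line}, each of the first two resulting terms has norm at most $2\cdot10^{-3}$. The third contains the factor $c(z_0)c(z_1)(1-c(z))$, which is the probability that reads at $z_0$ and $z_1$ are right while a read at $z$ is not. Such reads violate~\eqref{eq:I1}, because $f_0^*$ satisfies it. By Lemmas~\ref{lem:cover} and~\ref{lem:local}, the third term has norm at most $10^{-3}$. Averaging over $z$ gives the bound $5\cdot10^{-3}=1/200$.

\underline{Case (c):} Let $w$ be the correct evaluation of the wiring circuit on $v$. Then $\Psi(w)=1$, and the right-hand side of~\eqref{eq:I2} is zero whatever the values of $f_1,\dots,f_k$. If reads at $v'$ and $v''$ are right and a read at $v$ is not, then~\eqref{eq:I2} is violated at $w$. Lemmas~\ref{lem:cover} and~\ref{lem:local} give the bound $10^{-3}$.

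\underline{Case (d):} We have $f_0^*(0^m)=0$, and $f_0^*(1^m)=0$ because $\xi\notin\mathsf L$. A read at $0^m$ that is not right fails a check, and so does a read at $1^m$ that is right. Lemma~\ref{lem:cover} applies with $K=1$.
\end{IEEEproof}

\medskip
\noindent\textbf{Binary search.}
Consider a player who asks questions, each of which is a binary string $u$ of length at most $m$, and who receives arbitrary one-bit answers. A repeated question may receive a different answer. Associate the \emph{factor} $c_u$ with the answer one and the factor $1-c_u$ with the answer zero. The following strategy asks at most $2m+4$ questions. It always ends with at most three answers whose factors multiply to one of the functions in Lemma~\ref{lem:patterns}.
\begin{enumerate}
\item Ask $1^m$. If the answer is one, stop with (d). Otherwise ask the empty string. If the answer is one, stop with (a). Otherwise let $u$ be the empty string.
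\item The current string $u$ has been answered with zero. While $|u|<m$, ask $u0$ and $u1$. If both answers are one, stop with (b). Otherwise move to $u0$ if its answer is zero, and to $u1$ if not.
\item The search has reached a gate $v$ that was answered with zero. If $v=0^m$, stop with (d). Otherwise ask $v'$ and $v''$. If both answers are one, stop with (c).
\item One of them, say $v'$, was answered with zero. Since $v'$ precedes $v$, there is a string $u$ such that $u0$ is a prefix of $v'$ and $u1$ is a prefix of $v$. In step~2 the search moved to $u1$, so $u0$ was answered with one. Stop with (a).
\end{enumerate}

\medskip
\noindent\textbf{Proof of part 2.}
Set $r\coloneqq n+2m+4$, and define the majority polynomial
\begin{equation}
\operatorname{maj}(c)\coloneqq\sum_{j=r}^{2r-1}\binom{2r-1}{j}c^j(1-c)^{2r-1-j}
=c^r\sum_{j=r}^{2r-1}\binom{2r-1}{j}c^{j-r}(1-c)^{2r-1-j}.\label{eq:maj}
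\end{equation}
Since $\operatorname{maj}(c)+\operatorname{maj}(1-c)=1$, induction over the decision tree of the search gives the identity
\begin{equation}\label{eq:partition}
1=\sum_{\text{transcripts}}\ \prod_{\text{factors }c\text{ of the transcript}}\operatorname{maj}(c),
\end{equation}
in which there are at most $2^{2m+4}$ transcripts.

For each factor $c$, the function $\operatorname{maj}(c)$ is the acceptance probability of the majority of $2r-1$ independent tests, so it has norm at most one. By~\eqref{eq:submult}, the sum that multiplies $c^r$ in~\eqref{eq:maj} has norm at most $4^r$. Apply the second fact to the at most three factors selected by the search, and the first fact to all other factors. Each summand of~\eqref{eq:partition} is then $\Xi^r$ times a function of norm at most $64^r$, where $\Xi$ is as in Lemma~\ref{lem:patterns}. All sizes that occur are bounded by one polynomial $S$ in $|\xi|+n$, which we also choose to bound the size of $G$ and the address length. Multiplying~\eqref{eq:partition} by $P^{\ell r}$ and using~\eqref{eq:submult}, we conclude that
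\begin{equation}
\Vert\E G\Vert_S=\Vert P^{\ell r}\Vert_S\le2^{2m+4}\,64^r\max_\Xi\Vert P^\ell\,\Xi\Vert_{S_0}^r\le2^{2m+4}\left(\frac{64}{200}\right)^{r}\le2^{-n}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

The claim is linear in $h$, so it suffices to treat one allowed character. By (i)--(iii), such a character has the form
\begin{equation}
h(x)=\chi(\theta^a)\prod_{i\in\mathcal I}(-1)^{\kappa_i+s_i\cdot q_i},
\end{equation}
for a fixed $a\in\{0,1\}^S$, a set $\mathcal I\subseteq\{1,\dots,S\}$, vectors $s_i\in\F_2^\nu$, and a character $\chi$. Put $\alpha_b\coloneqq\E_{\cD_b}\chi$ for $b\in\{0,1\}$. These numbers do not depend on $F$. Conditioning on $\iota$ and $\kappa$ and applying Lemma~\ref{lem:garble} gives
\begin{equation}
\E_{\mu_F}h=\E_{\iota,\kappa}\Big[\big(\alpha_0+(\alpha_1-\alpha_0)F_{\iota,\kappa}(a)\big)\prod_{i\in\mathcal I}(-1)^{\kappa_i+s_i\cdot q_i}\Big].
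\end{equation}
After averaging over $\kappa$, the term with $\alpha_0$ alone contributes $\alpha_0$ if $\mathcal I$ is empty and zero otherwise. This contribution does not depend on $F$, and it equals $\E_{\mu_0}h$.

For the remaining term, expand $F$ as a function of the entire proof:
\begin{equation}
F(\pi)=\sum_{\mathcal Y}\widehat F(\mathcal Y)\prod_{z\in\mathcal Y}(-1)^{\pi(z)}.
\end{equation}
Here $\mathcal Y$ ranges over sets of addresses, and $\widehat F(\mathcal Y)=0$ unless every address in $\mathcal Y$ occurs in $F$. After the substitution~\eqref{eq:substitute}, averaging over $\kappa$ removes every term except the one with $\iota(\mathcal Y)=\mathcal I$, if there is one. Since $q_{\iota(z)}=z$, we obtain
\begin{equation}
\E_{\mu_F}h-\E_{\mu_0}h=(\alpha_1-\alpha_0)(-1)^{\sum_{i\in\mathcal I}a_i}\sum_{|\mathcal Y|\le S}\widehat F(\mathcal Y)\;
\E_{\iota}\Big[\mathbf 1\{\iota(\mathcal Y)=\mathcal I\}\prod_{z\in\mathcal Y}(-1)^{s_{\iota(z)}\cdot z}\Big].
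\end{equation}
The restriction of a uniform injection to a subset is a uniform injection. The last expectation may therefore be taken over uniform injections from $\mathcal Y$ to $\{1,\dots,S\}$, and it does not depend on $F$. The right-hand side is thus a fixed linear combination of the Fourier coefficients of $F$, which defines $\Lambda$.

\subsection{Membership in $\EXP$ and Proof of Proposition~\ref{prop:consequences}}\label{app:consequences}

\underline{Membership in $\EXP$:} By~\cite[Proposition~10]{NSW25}, $E_1^{\PPT}(\cP\Vert\cQ)$ is the maximum of $\Tr[\Omega(\Gamma^\cP-\Gamma^\cQ)]$ subject to
\begin{equation}
\Tr[\varrho_R]=1,\qquad0\le\Omega\le\varrho_R\otimes I_B,\qquad0\le T_B(\Omega)\le\varrho_R\otimes I_B,
\end{equation}
where $\Gamma^\cP$ and $\Gamma^\cQ$ are the Choi operators. Let $d\coloneqq\dim R$. Every feasible $\Omega$ and $\varrho$ has operator norm at most one. The partial transpose preserves the Hilbert--Schmidt norm. So, within the affine space $\Tr[\varrho]=1$, the feasible set contains the Hilbert--Schmidt ball of radius $1/(4d)$ around $(\Omega,\varrho)=(I/(2d),I/d)$. In the state version, the feasible set $\cM_{\PPT}$ is bounded in the same way and contains the ball of radius $1/2$ around $I/2$.

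The objective functions can be computed from the circuits to sufficient precision in exponential time. The ellipsoid method~\cite{GLS88} then approximates the optimum within $1/8$ in time polynomial in the dimension. This decides the problem, because the promise gap is at least $1/2$.

\underline{Part 1:} An estimate of $E_\gamma^{\PPT}$ within $1/3$ separates the value one from values at most $1/4$. It therefore decides the instances of Definition~\ref{def:audit} with $n=2$. By the time hierarchy theorem~\cite{AB09}, some $\mathsf L\in\EXP$ is not decidable in time $O(2^{|\xi|})$. For large $|\xi|$, the reduction from $\mathsf L$ produces instances of length at most $|\xi|^b$, for a constant $b$. An algorithm as in the statement with $c=1/(2b)$ would decide $\mathsf L$ in time $2^{O(\sqrt{|\xi|})}$, which is a contradiction.

\underline{Part 2:} A polynomial-space algorithm, composed with the reduction, would place every language of $\EXP$ in $\PSPACE$. A bounded-error polynomial-time quantum algorithm can be simulated in polynomial space~\cite{AB09}.

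\underline{Explicit matrices:} Take the states $\rho$ and $\sigma$ of the reduction with $n=2$. By Appendix~\ref{app:encoding}, they are mixtures of the vectors $|y\rangle\otimes\bigotimes_{j,k}\CZ|\eta_{a_{jk}}\rangle|\eta_{b_{jk}}\rangle$, with weights generated by polynomially many fair coins. Replace $\{|\eta_0\rangle,|\eta_1\rangle\}$ by a rational orthonormal basis within a sufficiently small inverse-polynomial distance. This gives rational density matrices and changes $E_1^{\PPT}$ by at most $1/100$, so an estimate within $1/3$ still separates the two cases.

The matrices have exponential size, and each entry is computable in polynomial space by summing over the coins. An algorithm whose work space is polylogarithmic in its input length can thus be simulated in space polynomial in $|\xi|$, by recomputing input bits on demand. This would give $\EXP\subseteq\PSPACE$.

\end{document}
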